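\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\smin}{S_{\min}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\cnorm}[1]{\lVert #1\rVert_{\mathrm c}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}

\title{Holevo additivity gaps at arbitrarily large block lengths\\
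with fixed output dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that the output dimension of a quantum channel does not bound the
block length needed to approach its classical capacity. For all
$\varepsilon,R>0$ and $0<\gamma\le1/2$ there is an integer $d$ such that,
for every $n\ge2$, some channel $T_n$ with output dimension $d$ and $O(n)$
input qubits satisfies
\[
 \chi(T_n^{\otimes m})\le\varepsilon m\quad\text{for }m\le(1-\gamma)n,
 \qquad \chi(T_n^{\otimes n})\ge Rn .
\]
For every prescribed rate of decay, we then build a single channel $T$,
with finite-dimensional output and infinite-dimensional input, for which
$\chi(T^{\otimes m})/m$ approaches the capacity no faster than that rate.
Regrouping the uses of one such channel gives
$\chi(T^{\otimes2m})-2\chi(T^{\otimes m})\ge m/(\log m)^2$ for infinitely
many $m$. Arbitrarily slow convergence is impossible when both dimensions
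are finite. The channels are obtained by placing words in Gaussian
matrices along the walks of an expander and restricting the word lengths
by a classical code. The main estimate is an inequality of Haagerup type
for tensor products in which the same random matrices, and their
transposes, occur in many factors.
\end{abstract}

\section{Introduction and main results}\label{sec:introduction}

The Holevo quantity is not additive \cite{Hastings}, so the classical
capacity of a quantum channel is given by a limit over block lengths.
The failure of additivity can be large. Wang \cite{Wang} constructed
finite-dimensional channels whose two-use gap is proportional to the
number of output qubits, and channels whose one-use Holevo quantity tends
to zero while the two-use quantity diverges. Other constructions with
large gaps followed \cite{SG,ZCW}.

Wang's channels are built from blocks of many small factors. He points
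out that grouping the uses of one fixed channel into blocks cannot give a
gap linear in the block length \cite[Section~1]{Wang}. We ask what
regrouping can give. If every use has an output of one fixed size, can
entanglement across $2m$ uses still be much better than entanglement
across $m$ uses when $m$ is large? And how close to linear can these gaps
be for a single channel?

All channels in this paper have a finite-dimensional output. The input
space is finite-dimensional unless we say otherwise. We write
$\log=\log_2$, $M_d$ for the $d\times d$ complex matrices, and $S$ for the
von Neumann entropy. The minimum output entropy and the Holevo quantity of
a channel $\Phi$ are
\[
 \smin(\Phi)=\inf_\rho S(\Phi(\rho)),\qquad
 \chi(\Phi)=\sup_{\{p_x,\rho_x\}}
 \Bigl[S\Bigl(\sum_xp_x\Phi(\rho_x)\Bigr)-\sum_xp_xS(\Phi(\rho_x))\Bigr].
\]
The classical capacity is $C(\Phi)=\lim_m\chi(\Phi^{\otimes m})/m$
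\cite{Holevo,SW}. Following \cite{Wang}, we put
$\Delta_\chi(\Phi)=\chi(\Phi^{\otimes2})-2\chi(\Phi)$. The gaps obtained by
regrouping are the increments in the capacity formula:
\begin{equation}
 C(\Phi)-\frac{\chi(\Phi^{\otimes2^J})}{2^J}
 =\sum_{j\ge J}\frac{\Delta_\chi(\Phi^{\otimes2^j})}{2^{j+1}}.
 \label{eq:telescope}
\end{equation}
In particular, the numbers $\Delta_\chi(\Phi^{\otimes2^j})/2^j$ are
summable for every fixed $\Phi$.

\paragraph{Our approach.}
The marginal of an input to $n$ uses is an input to fewer uses. An entropy
gain that appears only near block length $n$ must therefore be invisible on
all much smaller sets of outputs. We also want the gain to be proportional
to $n$. These two requirements resemble the distance and the rate of a
classical code, and we meet them with an expander code.

The basic element is a ring of $\ell$ parties, with a Bell pair between
neighbors. Each party chooses $b\in\{0,\ldots,L\}$ and a word of length $L$
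in Gaussian matrices. It applies $b$ of the letters to one Bell pair and
the other $L-b$, transposed, to its second Bell pair. The choices form the
output, in superposition, and the Bell pairs go to the environment. On a
Bell pair the words of two neighbors are concatenated. The environment
therefore cannot detect a common shift of all the cut positions $b$, and
the joint output loses rank.

We place many rings along the walks of an expander on $n$ vertices. Each
vertex takes part in a bounded number of rings and restricts its cut
positions to a code. The redundancy of the code is smaller than the loss
of rank, so the $n$ vertices together have an entropy deficit proportional
to $n$ (Lemma~\ref{lem:rank}). An input switch selects the vertex and is
then discarded. Only the input dimension depends on $n$.

Most of the work is to bound the deficit of at most $(1-\gamma)n$ uses for
\emph{every} input. The sender may select neighboring vertices, and may
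select one vertex many times. The tensor factors are then dependent, and
they contain conjugate pairs, for which the usual Haagerup bound fails.
Lemma~\ref{lem:gaussian} bounds the failure by a power of the alphabet
size, with an explicit exponent. Expansion and the distance of the code
make this exponent too small to matter (Section~\ref{sec:norm}).

Finally, Section~\ref{sec:single} combines infinitely many block lengths in
one channel. We do not know the capacities of the components or how they
interact. We add small entropy penalties that decrease along the sequence,
and show that every finite block can then be improved by moving some of
its uses to later components.

\paragraph{Results.}
The first theorem concerns finite-dimensional channels.

\begin{theorem}\label{thm:main}
Let $\varepsilon,R>0$ and $0<\gamma\le1/2$. There are an integer $d$ and a
constant $c$, depending only on $\varepsilon,R,\gamma$, with the following
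property. For every integer $n\ge2$ there is a channel
$T_n:M_{a_n}\to M_d$, with $a_n\le e^{cn}$, such that
\begin{equation}
 \chi(T_n^{\otimes m})\le\varepsilon m\quad\bigl(1\le m\le(1-\gamma)n\bigr),
 \qquad \chi(T_n^{\otimes n})\ge Rn.
 \label{eq:main}
\end{equation}
In particular, $\Delta_\chi(T_{2m}^{\otimes m})\ge2(R-\varepsilon)m$ for
every $m\ge1$.
\end{theorem}

\begin{remark}[Scaling]
For $R>\varepsilon$, the block $T_{2m}^{\otimes m}$ has $\Theta(m)$ output
qubits, $O(m^2)$ input qubits, and gap $\Theta(m)$. This is the scaling of
\cite[Theorem~1.1]{Wang}, now attained by a tensor power. The interval in
which the rate rises cannot have length $o(n)$. Indeed, one more use raises
$\chi$ by at most $2\log d$, so \eqref{eq:main} forces
$\log d\ge(R-\varepsilon)/(2\gamma)$.
\end{remark}

The second theorem concerns one channel at all block lengths.

\begin{theorem}\label{thm:single}
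There is an absolute constant $d_0$ with the following property. For every
function $f:\mathbb N\to[0,1]$ tending to zero, there is a channel $T$ with
output dimension $d_0$ and a separable infinite-dimensional input space
such that
\begin{equation}
 C(T)-\frac{\chi(T^{\otimes m})}{m}\ge f(m)\qquad\text{for every }m\ge1.
 \label{eq:slow}
\end{equation}
\end{theorem}

Thus the summability in \eqref{eq:telescope} comes with no summable
majorant.

\begin{corollary}[Almost linear gaps from one channel]\label{cor:regroup}
For every summable sequence $(\epsilon_j)$ of positive numbers, there is a
channel $T$ with output dimension $d_0$ and infinite-dimensional input
such that $\Delta_\chi(T^{\otimes2^j})\ge\epsilon_j2^j$ for infinitely many
$j$. In particular, one such channel has
$\Delta_\chi(T^{\otimes m})\ge m/(\log m)^2$ for infinitely many $m$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:single} with
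$f(m)=\min\{1,\sum_{j\ge\log m}\epsilon_j\}$. If
$\Delta_\chi(T^{\otimes2^j})<\epsilon_j2^j$ for all large $j$, then
\eqref{eq:telescope} contradicts \eqref{eq:slow} at $m=2^J$ for large $J$.
The last assertion is the case $\epsilon_j=j^{-2}$ for $j\ge1$.
\end{proof}

\begin{remark}[Theorem~\ref{thm:single} needs an infinite-dimensional input]
\label{rem:compact}
Fix the input and output dimensions. The functions
$\Phi\mapsto\chi(\Phi^{\otimes m})/m$ are equicontinuous on the compact set
of channels \cite{LS}, so they converge uniformly to $C$. Let $e_a(m)$ be
the largest value of $C(\Phi)-\chi(\Phi^{\otimes m})/m$ when both
dimensions are at most $a$. Choose $a(m)\to\infty$ so slowly that
$e_{a(m)}(m)\to0$. No finite-dimensional channel satisfies \eqref{eq:slow}
for $f(m)=\min\{1,e_{a(m)}(m)+1/m\}$.
\end{remark}

\paragraph{Related work.}
The closest work is \cite{Wang}. From it we take the use of channels whose
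output is a Gram matrix, the passage from an adjoint norm bound to purity,
and the conversion by a switch and a Weyl extension. These tools go back to
Collins \cite{Collins}, Collins--Youn \cite{CY}, Fukuda--Wolf \cite{FW}, and
Shor \cite{Shor}. Zhen--Zhu--Chen--Wang \cite{ZZCW} obtained a violation of
almost one bit at all R\'enyi orders from a direct product of free groups.
Our smallest ring, with $\ell=2$ and $L=1$, also loses rank because two
free families commute. Output rank was used earlier in \cite{CHLMW}. Recent
work has also greatly reduced the dimensions needed for a violation
\cite{Needle}. These results compare one use with two.

For quantum and private communication, an unbounded number of uses can be
needed \cite{CEMOPS,ES}, and the quantum capacity is uncomputable
\cite{Uncomputable}. The channels in \cite{CEMOPS,ES} change with the
number of uses. We know of no earlier result that excludes a convergence
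rate for $\chi(\Phi^{\otimes m})/m$ depending only on the output dimension.

Local codes on expanders are due to Tanner and Sipser--Spielman
\cite{Tanner,SS}, and the bound on walks confined to a set is due to
Ajtai--Koml\'os--Szemer\'edi \cite{AKS}. In Appendix~\ref{app:gaussian} we
bound each Gaussian pairing by Cauchy--Schwarz and compare the sum with a
moment of one matrix. That method comes from Haagerup--Thorbj\o rnsen and
Buchholz \cite{HT,Buchholz}; see also \cite{Pisier}. Our addition is the
count of pairings between dependent tensor factors in
Lemma~\ref{lem:synchronous}. The use of many mutually incompatible matrix
tuples of one fixed length is in the spirit of Junge--Pisier \cite{JP}.

\paragraph{Limitations and open questions.}
We do not know whether $\Delta_\chi(\Phi^{\otimes m})$ can be unbounded for
one channel with both dimensions finite. Remark~\ref{rem:compact} excludes
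only arbitrarily slow convergence in that case.
Corollary~\ref{cor:regroup} holds along a subsequence that we do not
locate. The output dimensions are very large and have not been optimized,
and the construction is probabilistic.

\section{Realization of the entropy gap}\label{sec:construction}

Fix $\varepsilon,R,\gamma$ as in Theorem~\ref{thm:main}, and let $n\ge2$.
We write $[n]=\{1,\ldots,n\}$, $\norm A$ for the operator norm, and
$\norm A_2$ for the unnormalized Hilbert--Schmidt norm. The \emph{deficit}
of a channel $\Phi$ with output $M_d$ is
\[
 D(\Phi)=\log d-\smin(\Phi).
\]
Product inputs and the Araki--Lieb inequality give, for every channel
$\Psi$,
\begin{equation}
 D(\Phi)+D(\Psi)\le D(\Phi\otimes\Psi)\le2\log d+D(\Psi).
 \label{eq:deficit}
\end{equation}

\subsection{Rings and the local code}

Let $\theta=1-\gamma/2$. There is an integer $\kappa\ge2$, depending only on
$\gamma$, such that for every $n$ there is a symmetric $n\times n$ matrix
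$Q$ with nonnegative integer entries, row sums $\kappa$, and
\begin{equation}
 \norm{Q-(\kappa/n)\mathbf1\mathbf1^{\mathsf T}}\le\kappa\gamma/2.
 \label{eq:expander}
\end{equation}
To obtain it, take bounded-degree expanders of every size
\cite[Section~2]{Dinur}, add loops, and raise the adjacency matrix to a
fixed power.

Let $\ell\ge2$. Each sequence $(v_1,\ldots,v_\ell)\in[n]^\ell$ gives
$Q_{v_1v_2}\cdots Q_{v_{\ell-1}v_\ell}$ distinct \emph{rings}. A ring has
$\ell$ \emph{slots}, and its $i$th slot belongs to the vertex $v_i$. It also
has $\ell$ \emph{links}, which lead from slot $i$ to slot $i+1$ modulo
$\ell$. Different rings share no slots or links. Every vertex owns exactly
\[
 k=\ell\kappa^{\ell-1}
\]
slots, which we number arbitrarily. There are $nk/\ell$ rings and $nk$
links.

\begin{lemma}[Expansion and the code]\label{lem:code}
If $U\subset[n]$ and $|U|\le(1-\gamma)n$, then at most
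$(k/\ell)\theta^{\ell-1}|U|$ rings have all their vertices in $U$.
Moreover, there are integers $L,\ell$ and a set
$\B\subset\{0,\ldots,L\}^k$, depending only on $\gamma$ and $R$, such that
distinct elements of $\B$ differ in at least $(L+1)k\theta^{\ell-1}$
coordinates and
\begin{equation}
 \log|\B|-\frac k\ell\log\bigl((L+1)^\ell-L^\ell\bigr)\ge R.
 \label{eq:rate}
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:expander}, the principal submatrix $Q_U$ has norm at most
$\kappa|U|/n+\kappa\gamma/2\le\kappa\theta$. The number of rings in $U$ is
$\mathbf1^{\mathsf T}Q_U^{\ell-1}\mathbf1\le|U|(\kappa\theta)^{\ell-1}$.

Choose $L$ with $\xi=L/(L+1)>\theta$, and put $\beta=(L+1)\theta^{\ell-1}$.
For large $\ell$ we have $\beta\le1/2$. A Hamming ball of radius $\beta k$
then has at most $2^{kh_2(\beta)}L^{\beta k}$ points, where $h_2$ is the
binary entropy. Greedy selection gives a code with the required distance
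and $\log|\B|\ge k[\log(L+1)-h_2(\beta)-\beta\log L]$. Since
$-\log(1-\xi^\ell)\ge\xi^\ell$, the left side of \eqref{eq:rate} is at
least
\[
 k\bigl[\xi^\ell/\ell-h_2(\beta)-\beta\log L\bigr].
\]
The last two terms in the bracket are $O(\ell\theta^\ell)$. For large $\ell$
the expression is therefore at least $\kappa^{\ell-1}\xi^\ell/2$, which
tends to infinity because $\kappa\xi>3/2$.
\end{proof}

From now on $L,\ell,k,\B$ are fixed.

\subsection{The channels and their joint output rank}

Let $q$ and $N$ be integers, chosen in Section~\ref{sec:norm}. The value of
$q$ will not depend on $n$. For every link $e$ take matrices
$G^e_1,\ldots,G^e_q\in M_N$. For a word $w=w_1\cdots w_i$ over $[q]$, put
$G^e_w=G^e_{w_1}\cdots G^e_{w_i}$. The empty word gives the identity.

Each slot $\sigma$ carries two copies of $\C^N$, called its \emph{legs}.
The forward leg is attached to the outgoing link $e^+(\sigma)$, and the
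backward leg to the incoming link $e^-(\sigma)$. The input space of a
vertex is the tensor product of its $2k$ legs.

A \emph{branch} $a$ consists of a codeword $b\in\B$ and, for each of the $k$
slots $\sigma$, two words $w_\sigma\in[q]^{b_\sigma}$ and
$w'_\sigma\in[q]^{L-b_\sigma}$. The number of branches is
\[
 d=|\B|\,q^{kL}.
\]
For a vertex $v$, define
\[
 W_{v,a}=\bigotimes_{\sigma\text{ owned by }v}
 \Bigl[G^{e^+(\sigma)}_{w_\sigma}\otimes
 \bigl(G^{e^-(\sigma)}_{w'_\sigma}\bigr)^{\mathsf T}\Bigr],
 \qquad Z_v=\frac1d\sum_aW_{v,a}^*W_{v,a}.
\]
Suppose that $Z_v$ is invertible. Then
\begin{equation}
 x\longmapsto d^{-1/2}\sum_a\ket a\otimes W_{v,a}Z_v^{-1/2}x
 \label{eq:isometry}
\end{equation}
is an isometry. Keeping its first register defines a channel
$F_v:M_{N^{2k}}\to M_d$, with
\begin{equation}
 F_v^*(\ket a\bra{a'})=d^{-1}Z_v^{-1/2}W_{v,a}^*W_{v,a'}Z_v^{-1/2}.
 \label{eq:adjoint}
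\end{equation}

\begin{lemma}[Joint output rank]\label{lem:rank}
For every choice of matrices with all $Z_v$ invertible,
\[
 D(F_1\otimes\cdots\otimes F_n)\ge Rn.
\]
\end{lemma}
\begin{proof}
Let $\omega=N^{-1/2}\sum_i\ket{ii}$, and let $\Omega$ be the tensor product
of one copy of $\omega$ on the two legs of each link. Use the pure input
proportional to $(\bigotimes_vZ_v^{1/2})\Omega$. By \eqref{eq:isometry}, the
output rank is at most the number of distinct vectors
$(\bigotimes_vW_{v,a_v})\Omega$. On each link,
\[
 \bigl(G_w\otimes G_{w'}^{\mathsf T}\bigr)\omega=(G_{ww'}\otimes I)\omega,
\]
so the vector depends only on the concatenated words.

Consider a ring with cut positions $b_1,\ldots,b_\ell$. Its concatenated
words have lengths $b_i+L-b_{i+1}$, which sum to $\ell L$. Subtracting
$\min_ib_i$ from every $b_i$ leaves the lengths unchanged. There are thus at
most $(L+1)^\ell-L^\ell$ possible length vectors, and $q^{\ell L}$ choices
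of letters for each. The output entropy is consequently at most
\[
 \frac{nk}\ell\log\bigl((L+1)^\ell-L^\ell\bigr)+nkL\log q .
\]
Subtract this from $n\log d$ and use \eqref{eq:rate}.
\end{proof}

\subsection{Converting deficits into Holevo quantities}

We use the standard switch and Weyl extension \cite{FW,Shor}, for a family
that may be infinite.

\begin{lemma}\label{lem:switch}
Let $(\Phi_v)$ be a finite or countable family of channels with output
$M_d$ and input spaces $H_v$. There is a channel $T$ with input space
$\C^{d^2}\otimes\bigoplus_vH_v$ and output $M_d$ such that
\[
 \chi(T^{\otimes m})=\sup_{v_1,\ldots,v_m}
 D(\Phi_{v_1}\otimes\cdots\otimes\Phi_{v_m})\qquad(m\ge1).
\]
\end{lemma}
\begin{proof}
The channel measures $v$ and a label $z\in[d^2]$, applies $\Phi_v$,
conjugates by the $z$th Weyl unitary, and discards $v$ and $z$. Every output
of $T^{\otimes m}$ is a mixture of unitary conjugates of outputs of the
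products $\Phi_{v_1}\otimes\cdots\otimes\Phi_{v_m}$. Concavity of entropy
gives the upper bound. For the lower bound, fix $v_1,\ldots,v_m$ and a
minimizing input, and choose the $m$ Weyl labels uniformly. All signals
then have the minimum entropy, and their average is maximally mixed.
\end{proof}

\section{The norm bound below the threshold}\label{sec:norm}

We prove the estimate with matrix coefficients, which
Section~\ref{sec:single} will need. For a finite family $A=(A_\alpha)$ in
$M_r$, write
\[
 \cnorm A=\Bigl(\sum_\alpha\norm{A_\alpha}^2\Bigr)^{1/2}.
\]

\begin{proposition}[Uniform estimate for short blocks]\label{prop:norm}
There are $q$ and $c_0$, depending only on $\varepsilon,R,\gamma$, with the
following property. For all $n\ge2$ and $r\ge1$, there are
$N\le r^2e^{c_0n}$ and matrices $G^e_\alpha\in M_N$ such that all $Z_v$ are
invertible and
\begin{equation}
 \Bigl\|\sum_{a,a'\in[d]^m}A_{aa'}\otimes
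 (F_{v_1}\otimes\cdots\otimes F_{v_m})^*(\ket a\bra{a'})\Bigr\|
 \le\Bigl(\frac{2^\varepsilon}d\Bigr)^{m/2}\cnorm A
 \label{eq:norm}
\end{equation}
whenever $1\le m\le(1-\gamma)n$, $v_1,\ldots,v_m\in[n]$, and
$A_{aa'}\in M_r$. The vertices need not be distinct.
\end{proposition}

\paragraph{The random-matrix input.}
We sample the $G^e_\alpha$ as independent Ginibre matrices. Their entries
are independent circularly symmetric complex Gaussians of variance $1/N$.
On a leg attached to $e$, put $H_\alpha=G^e_\alpha$ if the leg is forward
and $H_\alpha=(G^e_\alpha)^{\mathsf T}$ if it is backward. The operator
$W_{v,a}^*W_{v,a'}$ acts on each leg by a word
\begin{equation}
 H_{\alpha_i}^*\cdots H_{\alpha_1}^*H_{\alpha'_1}\cdots H_{\alpha'_{i'}},
 \qquad 0\le i,i'\le L.
 \label{eq:word}
\end{equation}
We call $(i,i')$ its lengths. All starred letters precede all unstarred
letters. Colons around a word denote its entrywise Wick product, recalled
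in Appendix~\ref{app:gaussian}.

A \emph{pattern} is a finite list of legs, each with a link, a direction,
and lengths $(i,i')\ne(0,0)$. A link and a direction may occur any number
of times, and every member of the list has its own copy of $\C^N$. The
number of letters in the pattern is $\lambda=\sum(i+i')$. For labels
$\alpha\in[q]^\lambda$, let $Y_\alpha$ be the tensor product of the Wick
products of the words \eqref{eq:word}. Let $K_e^+$ and $K_e^-$ be the sums
of $\max(i,i')$ over the forward and backward legs attached to $e$, and
define
\begin{equation}
 s=\sum_e\min(K_e^+,K_e^-).
 \label{eq:s}
\end{equation}

\begin{lemma}[Gaussian estimates]\label{lem:gaussian}
There is $c_1=c_1(k,L,q)$ with the following property. If
$N\ge r^2e^{c_1n}$ is a multiple of $q^{6L}$, then the following statements
hold together with positive probability.
\begin{enumerate}
\item[(a)] $\norm{G^e_\alpha}\le4$ for all $e$ and $\alpha$.
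\item[(b)] Every word \eqref{eq:word} is within $N^{-1/4}$, in operator
norm, of
\begin{equation}
 \sum_{t=0}^{\min(i,i')}
 \delta_{\alpha_1\alpha'_1}\cdots\delta_{\alpha_t\alpha'_t}\,
 \wick{H_{\alpha_i}^*\cdots H_{\alpha_{t+1}}^*
       H_{\alpha'_{t+1}}\cdots H_{\alpha'_{i'}}}.
 \label{eq:expansion}
\end{equation}
\item[(c)] For every pattern with $\lambda\le2kLn$ and all
$A_\alpha\in M_r$,
\begin{equation}
 \Bigl\|\sum_{\alpha\in[q]^\lambda}A_\alpha\otimes Y_\alpha\Bigr\|
 \le16^\lambda q^{s/2}\cnorm A.
 \label{eq:haagerup}
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:gaussian}. The factor $q^{s/2}$ is
needed. For example, $\sum_\alpha G_\alpha\otimes\overline{G_\alpha}$ has
$s=1$, coefficient norm $\sqrt q$, and expectation close to $q$ in the Bell
state.

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
Put
\[
 \eta=(L+1)^{2k}16^{2kL}q^{-1/8}.
\]
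Choose $q$ so large that $\eta\le1/4$, $|\B|\eta\le1$, and
$(1+3\eta)/(1-2\eta)\le2^{\varepsilon/2}$. This fixes $d$. Let $N$ be the
least integer that is allowed in Lemma~\ref{lem:gaussian} and satisfies
\begin{equation}
 2kn(4^{2L}+1)^{2kn}N^{-1/4}\le\eta\,d^{-n/2}.
 \label{eq:N}
\end{equation}
Then $N\le r^2e^{c_0n}$ for a suitable $c_0$. Fix matrices satisfying
(a)--(c). We estimate the operator
\[
 X=d^{-m}\sum_{a,a'}A_{aa'}\otimes
   \bigotimes_{j=1}^mW_{v_j,a_j}^*W_{v_j,a'_j}.
\]

\subsection{Step 1: expand in patterns}

Let $\widehat X$ be obtained by replacing the word on each of the $2km$ legs
by \eqref{eq:expansion}. We have $d^{-m}\sum\norm{A_{aa'}}\le\cnorm A$.
Replacing one leg at a time, and using (a), (b) and \eqref{eq:N}, gives
\begin{equation}
 \lVert X-\widehat X\rVert\le\eta\,d^{-m/2}\cnorm A.
 \label{eq:error}
\end{equation}

Split $\widehat X$ according to the codewords $b_j,b'_j\in\B$ of the
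branches $a_j,a'_j$, and according to the index $t$ in
\eqref{eq:expansion} on each leg. We call $t$ the \emph{depth} of the leg.
Write $A^{bb'}$ for the subfamily of coefficients with the given codewords.

Fix one term of this splitting. The letters that remain form a pattern,
with parameters $\lambda$ and $s$. Every slot starts with $2L$ letters, so
the sum of all depths is $\tau=kLm-\lambda/2$. The coefficient of each
$Y_\alpha$ is $d^{-m}$ times a sum of $q^\tau$ members of $A^{bb'}$, and
different $\alpha$ use disjoint sets of members. By Cauchy--Schwarz and
\eqref{eq:haagerup}, the norm of the term is at most
\begin{equation}
 d^{-m}16^\lambda q^{(\tau+s)/2}\cnorm{A^{bb'}}
 =(d|\B|)^{-m/2}\,16^\lambda q^{-(\lambda-2s)/4}\cnorm{A^{bb'}}.
 \label{eq:term}
\end{equation}
This also holds, trivially, when no letter remains.

\subsection{Step 2: use expansion to bound the exponent}

Call a use $j$ \emph{active} if at least one of its letters remains, and let
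$p$ be the number of active uses. We claim that
\begin{equation}
 \lambda-2s\ge p/2.
 \label{eq:exponent}
\end{equation}

Let $u_e^\pm$ be the sums of $\min(i,i')$ over the forward and backward legs
attached to $e$, and let $u=\sum_e(u_e^++u_e^-)$. Definition \eqref{eq:s}
gives
\begin{equation}
 \lambda-2s=\sum_e\bigl(|K_e^+-K_e^-|+u_e^++u_e^-\bigr)\ge u.
 \label{eq:imbalance}
\end{equation}
For a vertex $v$ and a slot $\sigma$ that it owns, put
\[
 x_v=\#\{j:v_j=v,\ b_j\ne b'_j\},\qquad
 y_\sigma=\sum_{j:\,v_j=v}|b_{j,\sigma}-b'_{j,\sigma}|,
 \qquad x=\sum_vx_v.
\]
In use $j$, both legs of $\sigma$ satisfy
$|i-i'|=|b_{j,\sigma}-b'_{j,\sigma}|$. If $e$ leads from $\sigma$ to
$\sigma'$, it follows that $K_e^+=y_\sigma+u_e^+$ and
$K_e^-=y_{\sigma'}+u_e^-$. The summand for $e$ in \eqref{eq:imbalance} is
therefore at least $|y_\sigma-y_{\sigma'}|$. Summing around each ring $O$
gives
\begin{equation}
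 \lambda-2s\ge\sum_O\Bigl(\max_{\sigma\in O}y_\sigma
                         -\min_{\sigma\in O}y_\sigma\Bigr).
 \label{eq:oscillation}
\end{equation}

The distance of the code implies
\[
 \sum_O\max_{\sigma\in O}y_\sigma\ge\frac1\ell\sum_\sigma y_\sigma
 \ge(L+1)\frac k\ell\theta^{\ell-1}x.
\]
For the minima, note that $y_\sigma\le Lx_v$ when $v$ owns $\sigma$. Each
level set $U_t=\{v:x_v\ge t\}$, $t\ge1$, has at most $m\le(1-\gamma)n$
elements, and $\sum_t|U_t|=x$. Lemma~\ref{lem:code} gives
\[
 \sum_O\min_{\sigma\in O}y_\sigma
 \le L\sum_{t\ge1}\#\{\text{rings with all vertices in }U_t\}
 \le L\frac k\ell\theta^{\ell-1}x.
\]
Hence \eqref{eq:oscillation} yields
$\lambda-2s\ge(\kappa\theta)^{\ell-1}x\ge x$.

An active use with $b_j=b'_j$ has a leg with $i=i'\ge1$. Thus $p\le x+u$,
and \eqref{eq:exponent} follows.

\subsection{Step 3: sum the terms and normalize}

Since $\lambda\le2kLp$, the bound \eqref{eq:exponent} gives
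\[
 16^\lambda q^{-(\lambda-2s)/4}\le\bigl(16^{2kL}q^{-1/8}\bigr)^p.
\]
For given $b_j,b'_j$, the use $j$ has at most $(L+1)^{2k}$ choices of
depths. Exactly one choice is inactive if $b_j=b'_j$, and none is inactive
otherwise. Sum \eqref{eq:term} over the depths, and then apply
Cauchy--Schwarz to the sum over codewords:
\begin{align*}
 \lVert\widehat X\rVert
 &\le(d|\B|)^{-m/2}\sum_{b,b'\in\B^m}\cnorm{A^{bb'}}
       \prod_{j=1}^m(\delta_{b_jb'_j}+\eta)\\
 &\le d^{-m/2}\bigl(1+2\eta+|\B|\eta^2\bigr)^{m/2}\cnorm A
 \le d^{-m/2}(1+3\eta)^{m/2}\cnorm A.
\end{align*}
Together with \eqref{eq:error}, this gives
\begin{equation}
 \norm X\le d^{-m/2}(1+3\eta)^m\cnorm A.
 \label{eq:X}
\end{equation}

To control $Z_v$, take $m=1$ and the scalar coefficients
$A_{aa'}=\delta_{aa'}$, so that $X=Z_v$. The inactive terms sum to the
identity. Since $\cnorm{A^{bb}}=(d/|\B|)^{1/2}$, the active terms have total
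norm at most $\eta$. The error \eqref{eq:error} is also at most $\eta$. Thus
$\norm{Z_v-I}\le2\eta$, and $Z_v$ is invertible. By \eqref{eq:adjoint}, the
left side of \eqref{eq:norm} is at most $(1-2\eta)^{-m}\norm X$. Now
\eqref{eq:X} and the choice of $q$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use Proposition~\ref{prop:norm} with $r=1$. Let
$\Phi=F_{v_1}\otimes\cdots\otimes F_{v_m}$ with $m\le(1-\gamma)n$, and let
$\Phi(\rho)$ be any output state. By \eqref{eq:norm},
\begin{equation}
 \norm{\Phi(\rho)}_2^2=\Tr\bigl(\rho\,\Phi^*(\Phi(\rho))\bigr)
 \le(2^\varepsilon/d)^{m/2}\norm{\Phi(\rho)}_2 .
 \label{eq:purity}
\end{equation}
Since $S(\Phi(\rho))\ge-\log\norm{\Phi(\rho)}_2^2$, we obtain
$D(\Phi)\le\varepsilon m$. Let $T_n$ be the channel of
Lemma~\ref{lem:switch} for $F_1,\ldots,F_n$. This bound and
Lemma~\ref{lem:rank} prove \eqref{eq:main}. The input dimension is
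$nd^2N^{2k}\le e^{cn}$ for a suitable $c$.
\end{proof}

\section{One channel with slowly converging rates}\label{sec:single}

We prove Theorem~\ref{thm:single}. Take $\gamma=1/2$, $\varepsilon=1$ and
$R=3$. Let $d$ be the resulting output dimension, and put
\[
 \Lambda=2\log d,\qquad \delta_i=\frac{4^{-i}}{2\Lambda},\qquad d_0=2d.
\]

\subsection{Step 1: choose compatible families}

For $n=2,3,\ldots$ in turn, apply Proposition~\ref{prop:norm} to obtain $n$
channels, which we say have \emph{level} $n$. At stage $n$, take $r$ at
least the $n$th power of every input dimension at a lower level. Let
$\mathcal I$ be the countable index set of all these channels.

If $\Phi$ is a tensor product of $m$ of them, all of level at least $2m$,
then
\begin{equation}
 \norm{\Phi^*(A)}\le(2/d)^{m/2}\norm A_2\quad(A\in M_{d^m}),
 \qquad\text{and hence}\qquad D(\Phi)\le m.
 \label{eq:joint}
\end{equation}
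To see this, write $\Phi=\Psi\otimes\Phi'$, where $\Phi'$ contains the
factors of the highest level, and $A=\sum A_{aa'}\otimes\ket a\bra{a'}$. The
matrices $\Psi^*(A_{aa'})$ have size at most the value of $r$ at that level.
Apply \eqref{eq:norm} to $\Phi'$ with these coefficients, and bound
$\norm{\Psi^*(A_{aa'})}$ by induction on the number of levels. The bound on
$D(\Phi)$ follows as in \eqref{eq:purity}.

\subsection{Step 2: select blocks of components}

All vectors below are nonnegative, indexed by $\mathcal I$, and finitely
supported. For an integer vector $\mu$, let $D(\mu)$ be the deficit of the
tensor product with multiplicities $\mu$. By \eqref{eq:deficit}, $D$ is
superadditive and $\Lambda$-Lipschitz in the $\ell^1$ norm. Hence
\[
 V(\mu)=\lim_{t\to\infty}D(t\mu)/t\ge D(\mu)
\]
exists. It extends to a homogeneous $\Lambda$-Lipschitz function of real
vectors, and $D(\mu_m)/m\to V(\mu)$ whenever $\mu_m/m\to\mu$ in $\ell^1$.

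For a vector $\mu$ of total mass $|\mu|\le1$ and a nonempty set
$I\subset\mathcal I$, define
\[
 V_I(\mu)=\sup_\nu V\bigl(\mu+(1-|\mu|)\nu\bigr),
\]
where $\nu$ ranges over probability vectors supported in $I$. Each $V_I$ is
$2\Lambda$-Lipschitz. Write $V_{\ge t}$ for $V_I$ when $I$ consists of all
channels of level at least $t$. These functions decrease with $t$, and we
denote their limit by $V_\infty$. Lemma~\ref{lem:rank} gives
$V_\infty(0)\ge3$.

We choose integers $t_1<t_2<\cdots$ and disjoint finite sets
$I_1,I_2,\ldots\subset\mathcal I$. Suppose $I_1,\ldots,I_{i-1}$ are given.
Let $\mathcal P_i$ be the compact set of vectors of mass at most one
supported in their union. The Lipschitz bound makes the convergence of
$V_{\ge t}$ uniform on $\mathcal P_i$. Choose $t_i$ above all levels used so
far, and so large that
\begin{equation}
 V_{\ge t_i}\le V_\infty+\delta_i\ \text{ on }\mathcal P_i,
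 \qquad f(m)\le\delta_i\ \text{ whenever }2m>t_i.
 \label{eq:choose-t}
\end{equation}
Next take a sufficiently fine finite net of $\mathcal P_i$. For each net
point choose a nearly optimal $\nu$ in the definition of $V_{\ge t_i}$, and
let $I_i$ be the union of their supports. Then $I_i$ is finite, its members
have level at least $t_i$, and
\begin{equation}
 V_{I_i}\ge V_\infty-\delta_i\quad\text{on }\mathcal P_i.
 \label{eq:choose-I}
\end{equation}

\subsection{Step 3: add penalties and compare rates}

Let $\zeta_i$ be a qubit state of entropy $2^{-i}$. Replace each channel $F$
in $I_i$ by $\rho\mapsto F(\rho)\otimes\zeta_i$. Let $T$ be the channel of
Lemma~\ref{lem:switch} for the resulting family, indexed by $\bigcup_iI_i$.
Its output dimension is $d_0$.

For a vector $\mu$ supported in $\bigcup_iI_i$, put
$P(\mu)=\sum_i2^{-i}\mu(I_i)$. By Lemma~\ref{lem:switch},
$\chi(T^{\otimes m})/m$ is the supremum of
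\begin{equation}
 \varrho_m(\mu)=1+D(m\mu)/m-P(\mu)
 \label{eq:block-rate}
\end{equation}
over such probability vectors $\mu$ with $m\mu$ integral. Letting
$m\to\infty$ shows that $C(T)\ge1+V(\mu)-P(\mu)$ for every probability
vector on $\bigcup_iI_i$.

Now let $\mu\in\mathcal P_i$. Place its missing mass on $I_j$, $j\ge i$, as
in \eqref{eq:choose-I}. The extra penalty is at most $2^{-j}$. As
$j\to\infty$ we obtain
\begin{equation}
 C(T)\ge1+V_\infty(\mu)-P(\mu)\qquad(\mu\in\mathcal P_i,\ i\ge1).
 \label{eq:capacity-lower}
\end{equation}
In particular, $C(T)\ge4$.

Fix $m$ and a probability vector $\mu$ as in \eqref{eq:block-rate}. For any
$i$, let $\mu'$ be its restriction to $I_1\cup\cdots\cup I_{i-1}$. By
\eqref{eq:choose-t},
\[
 D(m\mu)/m\le V(\mu)\le V_{\ge t_i}(\mu')\le V_\infty(\mu')+\delta_i.
\]
Also $P(\mu)\ge P(\mu')+2^{-i}\mu(I_i)$. Applying
\eqref{eq:capacity-lower} to $\mu'$ g/
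``````latex
\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\smin}{S_{\min}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\cnorm}[1]{\lVert #1\rVert_{\mathrm c}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}

\title{Holevo additivity gaps at arbitrarily large block lengths\\
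with fixed output dimension}
\author{}
\date{}
\begin{document}
\maketitle

\begin{abstract}
We show that the output dimension of a quantum channel does not bound the
block length needed to approach its classical capacity. For all
$\varepsilon,R>0$ and $0<\gamma\le1/2$ there is an integer $d$ such that,
for every $n\ge2$, some channel $T_n$ with output dimension $d$ and $O(n)$
input qubits satisfies
\[
 \chi(T_n^{\otimes m})\le\varepsilon m\quad\text{for }m\le(1-\gamma)n,
 \qquad \chi(T_n^{\otimes n})\ge Rn .
\]
For every prescribed rate of decay, we then build a single channel $T$,
with finite-dimensional output and infinite-dimensional input, for which
$\chi(T^{\otimes m})/m$ approaches the capacity no faster than that rate.
Regrouping the uses of one such channel gives
$\chi(T^{\otimes2m})-2\chi(T^{\otimes m})\ge m/(\log m)^2$ for infinitely
many $m$. Arbitrarily slow convergence is impossible when both dimensions
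are finite. The channels are obtained by placing words in Gaussian
matrices along the walks of an expander and restricting the word lengths
by a classical code. The main estimate is an inequality of Haagerup type
for tensor products in which the same random matrices, and their
transposes, occur in many factors.
\end{abstract}

\section{Introduction and main results}\label{sec:introduction}

The Holevo quantity is not additive \cite{Hastings}, so the classical
capacity of a quantum channel is given by a limit over block lengths.
The failure of additivity can be large. Wang \cite{Wang} constructed
finite-dimensional channels whose two-use gap is proportional to the
number of output qubits, and channels whose one-use Holevo quantity tends
to zero while the two-use quantity diverges. Other constructions with
large gaps followed \cite{SG,ZCW}.

Wang's channels are built from blocks of many small factors. As noted in
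\cite[Section~1]{Wang}, grouping the uses of one fixed channel into blocks
cannot give a gap linear in the block length. We ask what regrouping can
give. If every use has an output of one fixed size, can entanglement
across $2m$ uses still be much better than entanglement across $m$ uses
when $m$ is large? And how close to linear can these gaps be for a single
channel?

All channels in this paper have a finite-dimensional output. The input
space is finite-dimensional unless we say otherwise. We write
$\log=\log_2$, $M_d$ for the $d\times d$ complex matrices, and $S$ for the
von Neumann entropy. The minimum output entropy and the Holevo quantity of
a channel $\Phi$ are
\[
 \smin(\Phi)=\inf_\rho S(\Phi(\rho)),\qquad
 \chi(\Phi)=\sup_{\{p_x,\rho_x\}}
 \Bigl[S\Bigl(\sum_xp_x\Phi(\rho_x)\Bigr)-\sum_xp_xS(\Phi(\rho_x))\Bigr].
\]
The classical capacity is $C(\Phi)=\lim_m\chi(\Phi^{\otimes m})/m$
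\cite{Holevo,SW}. Following \cite{Wang}, we put
$\Delta_\chi(\Phi)=\chi(\Phi^{\otimes2})-2\chi(\Phi)$. The gaps obtained by
regrouping are the increments in the capacity formula:
\begin{equation}
 C(\Phi)-\frac{\chi(\Phi^{\otimes2^J})}{2^J}
 =\sum_{j\ge J}\frac{\Delta_\chi(\Phi^{\otimes2^j})}{2^{j+1}}.
 \label{eq:telescope}
\end{equation}
In particular, the numbers $\Delta_\chi(\Phi^{\otimes2^j})/2^j$ are
summable for every fixed $\Phi$, whatever its input dimension.

\paragraph{Our approach.}
The marginal of an input to $n$ uses is an input to fewer uses. An entropy
gain that appears only near block length $n$ must therefore be invisible on
all much smaller sets of outputs. We also want the gain to be proportional
to $n$. These two requirements resemble the distance and the rate of a
classical code, and we meet them with an expander code.

The basic element is a ring of $\ell$ parties, with a Bell pair between
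neighbors. Each party chooses $b\in\{0,\ldots,L\}$ and a word of length $L$
in Gaussian matrices. It applies $b$ of the letters to one Bell pair and
the other $L-b$, transposed, to its second Bell pair. The choices form the
output, in superposition, and the Bell pairs go to the environment. On a
Bell pair the words of two neighbors are concatenated. The environment
therefore cannot detect a common shift of all the cut positions $b$, and
the joint output loses rank.

We place many rings along the walks of an expander on $n$ vertices. Each
vertex takes part in a bounded number of rings and restricts its cut
positions to a code. The redundancy of the code is smaller than the loss
of rank, so the $n$ vertices together have an entropy deficit proportional
to $n$ (Lemma~\ref{lem:rank}). An input switch selects the vertex and is
then discarded. Only the input dimension depends on $n$.

Most of the work is to bound the deficit of at most $(1-\gamma)n$ uses for
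\emph{every} input. The sender may select neighboring vertices, and may
select one vertex many times. The tensor factors are then dependent, and
they contain conjugate pairs, for which the usual Haagerup bound fails.
Lemma~\ref{lem:gaussian} bounds the failure by a power of the alphabet
size, with an explicit exponent. Expansion and the distance of the code
make this exponent too small to matter (Section~\ref{sec:norm}).

Finally, Section~\ref{sec:single} combines infinitely many block lengths in
one channel. We do not know the capacities of the components or how they
interact. We add small entropy penalties that decrease along the sequence,
and show that every finite block can then be improved by moving some of
its uses to later components.

\paragraph{Results.}
The first theorem concerns finite-dimensional channels.

\begin{theorem}\label{thm:main}
Let $\varepsilon,R>0$ and $0<\gamma\le1/2$. There are an integer $d$ and a
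constant $c$, depending only on $\varepsilon,R,\gamma$, with the following
property. For every integer $n\ge2$ there is a channel
$T_n:M_{a_n}\to M_d$, with $a_n\le e^{cn}$, such that
\begin{equation}
 \chi(T_n^{\otimes m})\le\varepsilon m\quad\bigl(1\le m\le(1-\gamma)n\bigr),
 \qquad \chi(T_n^{\otimes n})\ge Rn.
 \label{eq:main}
\end{equation}
In particular, $\Delta_\chi(T_{2m}^{\otimes m})\ge2(R-\varepsilon)m$ for
every $m\ge1$.
\end{theorem}

\begin{remark}[Scaling]
For $R>\varepsilon$, the block $T_{2m}^{\otimes m}$ has $\Theta(m)$ output
qubits, $O(m^2)$ input qubits, and gap $\Theta(m)$. This is the scaling of
\cite[Theorem~1.1]{Wang}, now attained by a tensor power. The interval in
which the rate rises cannot have length $o(n)$. Indeed, one more use raises
$\chi$ by at most $2\log d$, so \eqref{eq:main} for all $n$ forces
$\log d\ge(R-\varepsilon)/(2\gamma)$.
\end{remark}

The second theorem concerns one channel at all block lengths.

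\begin{theorem}\label{thm:single}
There is an absolute constant $d_0$ with the following property. For every
function $f:\mathbb N\to[0,1]$ tending to zero, there is a channel $T$ with
output dimension $d_0$ and a separable infinite-dimensional input space
such that
\begin{equation}
 C(T)-\frac{\chi(T^{\otimes m})}{m}\ge f(m)\qquad\text{for every }m\ge1.
 \label{eq:slow}
\end{equation}
\end{theorem}

Thus no single summable sequence eventually dominates the normalized gaps
of all such channels.

\begin{corollary}[Almost linear gaps from one channel]\label{cor:regroup}
For every summable sequence $(\epsilon_j)$ of positive numbers, there is a
channel $T$ with output dimension $d_0$ and infinite-dimensional input
such that $\Delta_\chi(T^{\otimes2^j})\ge\epsilon_j2^j$ for infinitely many
$j$. In particular, one such channel has
$\Delta_\chi(T^{\otimes m})\ge m/(\log m)^2$ for infinitely many $m$.
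\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:single} with
$f(m)=\min\{1,\sum_{j\ge\log m}\epsilon_j\}$. If
$\Delta_\chi(T^{\otimes2^j})<\epsilon_j2^j$ for all large $j$, then
\eqref{eq:telescope} contradicts \eqref{eq:slow} at $m=2^J$ for large $J$.
The last assertion is the case $\epsilon_j=j^{-2}$ for $j\ge1$.
\end{proof}

\begin{remark}[Theorem~\ref{thm:single} needs an infinite-dimensional input]
\label{rem:compact}
Fix the input and output dimensions. The functions
$\Phi\mapsto\chi(\Phi^{\otimes m})/m$ are equicontinuous on the compact set
of channels \cite{LS}, so they converge uniformly to $C$. Let $e_a(m)$ be
the largest value of $C(\Phi)-\chi(\Phi^{\otimes m})/m$ when both
dimensions are at most $a$. Choose $a(m)\to\infty$ so slowly that
$e_{a(m)}(m)\to0$. No finite-dimensional channel satisfies \eqref{eq:slow}
for $f(m)=\min\{1,e_{a(m)}(m)+1/m\}$.
\end{remark}

\paragraph{Related work.}
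The closest work is \cite{Wang}. From it we take the use of channels whose
output is a Gram matrix, the passage from an adjoint norm bound to purity,
and the conversion by a switch and a Weyl extension. These tools go back to
Collins \cite{Collins}, Collins--Youn \cite{CY}, Fukuda--Wolf \cite{FW}, and
Shor \cite{Shor}. Zhen--Zhu--Chen--Wang \cite{ZZCW} obtained a violation of
almost one bit at all R\'enyi orders from a direct product of free groups.
Our smallest ring, with $\ell=2$ and $L=1$, is of a similar kind: it loses
rank because two asymptotically free families commute. Output rank was
used earlier in \cite{CHLMW}. Recent work has also greatly reduced the
dimensions needed for a violation \cite{Needle}. These finite-dimensional
violations compare one use with two.

For quantum and private communication, an unbounded number of uses can be
needed \cite{CEMOPS,ES}, and the quantum capacity is uncomputable
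\cite{Uncomputable}. The channels in \cite{CEMOPS,ES} change with the
number of uses. We know of no earlier result that excludes a convergence
rate for $\chi(\Phi^{\otimes m})/m$ depending only on the output dimension.

Local codes on graphs and expanders are due to Tanner and Sipser--Spielman
\cite{Tanner,SS}, and the bound on walks confined to a set goes back to
Ajtai--Koml\'os--Szemer\'edi \cite{AKS}. In Appendix~\ref{app:gaussian} we
bound each Gaussian pairing by Cauchy--Schwarz and compare the sum with a
moment of one matrix. That method comes from Haagerup--Thorbj\o rnsen and
Buchholz \cite{HT,Buchholz}; see also \cite{Pisier}. Our addition is the
count of pairings between dependent tensor factors in
Lemma~\ref{lem:synchronous}. The use of many mutually incompatible matrix
tuples of one fixed length is in the spirit of Junge--Pisier \cite{JP}.

\paragraph{Limitations and open questions.}
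We do not know whether $\Delta_\chi(\Phi^{\otimes m})$ can be unbounded for
one channel with both dimensions finite. Remark~\ref{rem:compact} excludes
only arbitrarily slow convergence in that case.
Corollary~\ref{cor:regroup} holds along a subsequence that we do not
locate. The output dimensions are very large and have not been optimized,
and the construction is probabilistic.

\section{Realization of the entropy gap}\label{sec:construction}

Fix $\varepsilon,R,\gamma$ as in Theorem~\ref{thm:main}, and let $n\ge2$.
We write $[n]=\{1,\ldots,n\}$, $\norm A$ for the operator norm, and
$\norm A_2$ for the unnormalized Hilbert--Schmidt norm. The \emph{deficit}
of a channel $\Phi$ with output $M_d$ is
\[
 D(\Phi)=\log d-\smin(\Phi).
\]
Product inputs and the Araki--Lieb inequality give, for every channel
$\Psi$,
\begin{equation}
 D(\Phi)+D(\Psi)\le D(\Phi\otimes\Psi)\le2\log d+D(\Psi).
 \label{eq:deficit}
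\end{equation}

\subsection{Rings and the local code}

Let $\theta=1-\gamma/2$. There is an integer $\kappa\ge2$, depending only on
$\gamma$, such that for every $n$ there is a symmetric $n\times n$ matrix
$Q$ with nonnegative integer entries, row sums $\kappa$, and
\begin{equation}
 \norm{Q-(\kappa/n)\mathbf1\mathbf1^{\mathsf T}}\le\kappa\gamma/2.
 \label{eq:expander}
\end{equation}
To obtain it, take bounded-degree expanders of every size
\cite[Section~2]{Dinur}, add loops, and raise the adjacency matrix to a
fixed power.

Let $\ell\ge2$. Each sequence $(v_1,\ldots,v_\ell)\in[n]^\ell$ gives
$Q_{v_1v_2}\cdots Q_{v_{\ell-1}v_\ell}$ distinct \emph{rings}. A ring has
$\ell$ \emph{slots}, and its $i$th slot belongs to the vertex $v_i$. It also
has $\ell$ \emph{links}, which lead from slot $i$ to slot $i+1$ modulo
$\ell$. Different rings share no slots or links. Every vertex owns exactly
\[
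 k=\ell\kappa^{\ell-1}
\]
slots, which we number arbitrarily. There are $nk/\ell$ rings and $nk$
links.

\begin{lemma}[Expansion and the code]\label{lem:code}
If $U\subset[n]$ and $|U|\le(1-\gamma)n$, then at most
$(k/\ell)\theta^{\ell-1}|U|$ rings have all their vertices in $U$.
Moreover, there are integers $L,\ell$ and a set
$\B\subset\{0,\ldots,L\}^k$, depending only on $\gamma$ and $R$, such that
distinct elements of $\B$ differ in at least $(L+1)k\theta^{\ell-1}$
coordinates and
\begin{equation}
 \log|\B|-\frac k\ell\log\bigl((L+1)^\ell-L^\ell\bigr)\ge R.
 \label{eq:rate}
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:expander}, the principal submatrix $Q_U$ has norm at most
$\kappa|U|/n+\kappa\gamma/2\le\kappa\theta$. The number of rings in $U$ is
$\mathbf1^{\mathsf T}Q_U^{\ell-1}\mathbf1\le|U|(\kappa\theta)^{\ell-1}$.

Choose $L$ with $\xi=L/(L+1)>\theta$, and put $\beta=(L+1)\theta^{\ell-1}$.
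For large $\ell$ we have $\beta\le1/2$. A Hamming ball of radius $\beta k$
then has at most $2^{kh_2(\beta)}L^{\beta k}$ points, where $h_2$ is the
binary entropy. Greedy selection gives a code with the required distance
and $\log|\B|\ge k[\log(L+1)-h_2(\beta)-\beta\log L]$. Since
$-\log(1-\xi^\ell)\ge\xi^\ell$, the left side of \eqref{eq:rate} is at
least
\[
 k\bigl[\xi^\ell/\ell-h_2(\beta)-\beta\log L\bigr].
\]
The last two terms in the bracket are $O(\ell\theta^\ell)$. For large $\ell$
the expression is therefore at least $\kappa^{\ell-1}\xi^\ell/2$, which
tends to infinity because $\kappa\xi>3/2$.
\end{proof}

From now on $L,\ell,k,\B$ are fixed.

\subsection{The channels and their joint output rank}

Let $q$ and $N$ be integers, chosen in Section~\ref{sec:norm}. The value of
$q$ will not depend on $n$. For every link $e$ take matrices
$G^e_1,\ldots,G^e_q\in M_N$. For a word $w=w_1\cdots w_i$ over $[q]$, put
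$G^e_w=G^e_{w_1}\cdots G^e_{w_i}$. The empty word gives the identity.

Each slot $\sigma$ carries two copies of $\C^N$, called its \emph{legs}.
The forward leg is attached to the outgoing link $e^+(\sigma)$, and the
backward leg to the incoming link $e^-(\sigma)$. The input space of a
vertex is the tensor product of its $2k$ legs.

A \emph{branch} $a$ consists of a codeword $b\in\B$ and, for each of the $k$
slots $\sigma$, two words $w_\sigma\in[q]^{b_\sigma}$ and
$w'_\sigma\in[q]^{L-b_\sigma}$. The number of branches is
\[
 d=|\B|\,q^{kL}.
\]
For a vertex $v$, define
\[
 W_{v,a}=\bigotimes_{\sigma\text{ owned by }v}
 \Bigl[G^{e^+(\sigma)}_{w_\sigma}\otimes
 \bigl(G^{e^-(\sigma)}_{w'_\sigma}\bigr)^{\mathsf T}\Bigr],
 \qquad Z_v=\frac1d\sum_aW_{v,a}^*W_{v,a}.
\]
Suppose that $Z_v$ is invertible. Then
\begin{equation}
 x\longmapsto d^{-1/2}\sum_a\ket a\otimes W_{v,a}Z_v^{-1/2}x
 \label{eq:isometry}
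\end{equation}
is an isometry. Keeping its first register defines a channel
$F_v:M_{N^{2k}}\to M_d$, with
\begin{equation}
 F_v^*(\ket a\bra{a'})=d^{-1}Z_v^{-1/2}W_{v,a}^*W_{v,a'}Z_v^{-1/2}.
 \label{eq:adjoint}
\end{equation}

\begin{lemma}[Joint output rank]\label{lem:rank}
For every choice of matrices with all $Z_v$ invertible,
\[
 D(F_1\otimes\cdots\otimes F_n)\ge Rn.
\]
\end{lemma}
\begin{proof}
Let $\omega=N^{-1/2}\sum_i\ket{ii}$, and let $\Omega$ be the tensor product
of one copy of $\omega$ on the two legs of each link. Use the pure input
proportional to $(\bigotimes_vZ_v^{1/2})\Omega$. By \eqref{eq:isometry}, the
output rank is at most the number of distinct vectors
$(\bigotimes_vW_{v,a_v})\Omega$. On each link,
\[
 \bigl(G_w\otimes G_{w'}^{\mathsf T}\bigr)\omega=(G_{ww'}\otimes I)\omega,
\]
so the vector depends only on the concatenated words.

Consider a ring with cut positions $b_1,\ldots,b_\ell$. Its concatenated
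words have lengths $b_i+L-b_{i+1}$, which sum to $\ell L$. Subtracting
$\min_ib_i$ from every $b_i$ leaves the lengths unchanged. There are thus at
most $(L+1)^\ell-L^\ell$ possible length vectors, and $q^{\ell L}$ choices
of letters for each. The output entropy is consequently at most
\[
 \frac{nk}\ell\log\bigl((L+1)^\ell-L^\ell\bigr)+nkL\log q .
\]
Subtract this from $n\log d$ and use \eqref{eq:rate}.
\end{proof}

\subsection{Converting deficits into Holevo quantities}

We use the standard switch and Weyl extension \cite{FW,Shor}, for a family
that may be infinite.

\begin{lemma}\label{lem:switch}
Let $(\Phi_v)$ be a finite or countable family of channels with output
$M_d$ and input spaces $\mathcal H_v$. There is a channel $T$ with input
space $\C^{d^2}\otimes\bigoplus_v\mathcal H_v$ and output $M_d$ such that
\[
 \chi(T^{\otimes m})=\sup_{v_1,\ldots,v_m}
 D(\Phi_{v_1}\otimes\cdots\otimes\Phi_{v_m})\qquad(m\ge1).
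\]
\end{lemma}
\begin{proof}
The channel measures $v$ and a label $z\in[d^2]$, applies $\Phi_v$,
conjugates by the $z$th Weyl unitary, and discards $v$ and $z$. Every output
of $T^{\otimes m}$ is a mixture of unitary conjugates of outputs of the
products $\Phi_{v_1}\otimes\cdots\otimes\Phi_{v_m}$. Concavity of entropy
gives the upper bound. For the lower bound, fix $v_1,\ldots,v_m$ and a
minimizing input, and choose the $m$ Weyl labels uniformly. All signals
then have the minimum entropy, and their average is maximally mixed.
\end{proof}

\section{The norm bound below the threshold}\label{sec:norm}

We prove the estimate with matrix coefficients, which
Section~\ref{sec:single} will need. For a finite family $A=(A_\alpha)$ in
$M_r$, write
\[
 \cnorm A=\Bigl(\sum_\alpha\norm{A_\alpha}^2\Bigr)^{1/2}.
\]

\begin{proposition}[Uniform estimate for short blocks]\label{prop:norm}
There are $q$ and $c_0$, depending only on $\varepsilon,R,\gamma$, with the
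following property. For all $n\ge2$ and $r\ge1$, there are
$N\le r^2e^{c_0n}$ and matrices $G^e_\alpha\in M_N$ such that all $Z_v$ are
invertible and
\begin{equation}
 \Bigl\|\sum_{a,a'\in[d]^m}A_{aa'}\otimes
 (F_{v_1}\otimes\cdots\otimes F_{v_m})^*(\ket a\bra{a'})\Bigr\|
 \le\Bigl(\frac{2^\varepsilon}d\Bigr)^{m/2}\cnorm A
 \label{eq:norm}
\end{equation}
whenever $1\le m\le(1-\gamma)n$, $v_1,\ldots,v_m\in[n]$, and
$A_{aa'}\in M_r$. The vertices need not be distinct.
\end{proposition}

\paragraph{The random-matrix input.}
We sample the $G^e_\alpha$ as independent Ginibre matrices. Their entries
are independent circularly symmetric complex Gaussians of variance $1/N$.
On a leg attached to $e$, put $H_\alpha=G^e_\alpha$ if the leg is forward
and $H_\alpha=(G^e_\alpha)^{\mathsf T}$ if it is backward. The operator
$W_{v,a}^*W_{v,a'}$ acts on each leg by a word
\begin{equation}
 H_{\alpha_i}^*\cdots H_{\alpha_1}^*H_{\alpha'_1}\cdots H_{\alpha'_{i'}},
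 \qquad 0\le i,i'\le L.
 \label{eq:word}
\end{equation}
We call $(i,i')$ its lengths. All starred letters precede all unstarred
letters. Colons around a word denote its entrywise Wick product, recalled
in Appendix~\ref{app:gaussian}.

A \emph{pattern} is a finite list of legs, each with a link, a direction,
and lengths $(i,i')\ne(0,0)$ as in \eqref{eq:word}. A link and a direction
may occur any number of times, and every member of the list has its own
copy of $\C^N$. The number of letters in the pattern is
$\lambda=\sum(i+i')$. For labels $\alpha\in[q]^\lambda$, let $Y_\alpha$ be
the tensor product of the Wick products of the words \eqref{eq:word}. Let
$K_e^+$ and $K_e^-$ be the sums of $\max(i,i')$ over the forward and
backward legs attached to $e$, and define
\begin{equation}
 s=\sum_e\min(K_e^+,K_e^-).
 \label{eq:s}
\end{equation}

\begin{lemma}[Gaussian estimates]\label{lem:gaussian}
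There is $c_1=c_1(k,L,q)$ with the following property. If
$N\ge r^2e^{c_1n}$ is a multiple of $q^{6L}$, then the following statements
hold together with positive probability.
\begin{enumerate}
\item[(a)] $\norm{G^e_\alpha}\le4$ for all $e$ and $\alpha$.
\item[(b)] Every word \eqref{eq:word} is within $N^{-1/4}$, in operator
norm, of
\begin{equation}
 \sum_{t=0}^{\min(i,i')}
 \delta_{\alpha_1\alpha'_1}\cdots\delta_{\alpha_t\alpha'_t}\,
 \wick{H_{\alpha_i}^*\cdots H_{\alpha_{t+1}}^*
       H_{\alpha'_{t+1}}\cdots H_{\alpha'_{i'}}}.
 \label{eq:expansion}
\end{equation}
\item[(c)] For every pattern with $\lambda\le2kLn$ and all
$A_\alpha\in M_r$,
\begin{equation}
 \Bigl\|\sum_{\alpha\in[q]^\lambda}A_\alpha\otimes Y_\alpha\Bigr\|
 \le16^\lambda q^{s/2}\cnorm A.
 \label{eq:haagerup}
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:gaussian}. The factor $q^{s/2}$ is
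needed. For example, $\sum_\alpha G_\alpha\otimes\overline{G_\alpha}$ has
$s=1$, coefficient norm $\sqrt q$, and expectation close to $q$ in the Bell
state.

\begin{proof}[Proof of Proposition~\ref{prop:norm}]
Put
\[
 \eta=(L+1)^{2k}16^{2kL}q^{-1/8}.
\]
Choose $q$ so large that $\eta\le1/4$, $|\B|\eta\le1$, and
$(1+3\eta)/(1-2\eta)\le2^{\varepsilon/2}$. This fixes $d$. Let $N$ be the
least integer that is allowed in Lemma~\ref{lem:gaussian} and satisfies
\begin{equation}
 2kn(4^{2L}+1)^{2kn}N^{-1/4}\le\eta\,d^{-n/2}.
 \label{eq:N}
\end{equation}
Then $N\le r^2e^{c_0n}$ for a suitable $c_0$. Fix matrices satisfying
(a)--(c). We estimate the operator
\[
 X=d^{-m}\sum_{a,a'}A_{aa'}\otimes
   \bigotimes_{j=1}^mW_{v_j,a_j}^*W_{v_j,a'_j}.
\]

\subsection{Step 1: expand in patterns}

Let $\widehat X$ be obtained by replacing the word on each of the $2km$ legs
by \eqref{eq:expansion}. We have $d^{-m}\sum\norm{A_{aa'}}\le\cnorm A$.
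Replacing one leg at a time, and using (a), (b) and \eqref{eq:N}, gives
\begin{equation}
 \lVert X-\widehat X\rVert\le\eta\,d^{-m/2}\cnorm A.
 \label{eq:error}
\end{equation}

Split $\widehat X$ according to the codewords $b_j,b'_j\in\B$ of the
branches $a_j,a'_j$, and according to the index $t$ in
\eqref{eq:expansion} on each leg. We call $t$ the \emph{depth} of the leg.
Write $A^{bb'}$ for the subfamily of coefficients with the given codewords.

Fix one term of this splitting. The letters that remain form a pattern,
with parameters $\lambda$ and $s$. Every slot starts with $2L$ letters, so
the sum of all depths is $\tau=kLm-\lambda/2$. The coefficient of each
$Y_\alpha$ is $d^{-m}$ times a sum of $q^\tau$ members of $A^{bb'}$, and
different $\alpha$ use disjoint sets of members. By Cauchy--Schwarz and
\eqref{eq:haagerup}, the norm of the term is at most
\begin{equation}
 d^{-m}16^\lambda q^{(\tau+s)/2}\cnorm{A^{bb'}}
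 =(d|\B|)^{-m/2}\,16^\lambda q^{-(\lambda-2s)/4}\cnorm{A^{bb'}}.
 \label{eq:term}
\end{equation}
This also holds when no letter remains.

\subsection{Step 2: use expansion to bound the exponent}

Call a use $j$ \emph{active} if at least one of its letters remains, and let
$m'$ be the number of active uses. We claim that
\begin{equation}
 \lambda-2s\ge m'/2.
 \label{eq:exponent}
\end{equation}

Let $u_e^\pm$ be the sums of $\min(i,i')$ over the forward and backward legs
attached to $e$, and let $u=\sum_e(u_e^++u_e^-)$. Definition \eqref{eq:s}
gives
\begin{equation}
 \lambda-2s=\sum_e\bigl(|K_e^+-K_e^-|+u_e^++u_e^-\bigr)\ge u.
 \label{eq:imbalance}
\end{equation}
For a vertex $v$ and a slot $\sigma$ that it owns, put
\[
 x_v=\#\{j:v_j=v,\ b_j\ne b'_j\},\qquad
 y_\sigma=\sum_{j:\,v_j=v}|b_{j,\sigma}-b'_{j,\sigma}|,
 \qquad x=\sum_vx_v.
\]
In use $j$, both legs of $\sigma$ satisfy
$|i-i'|=|b_{j,\sigma}-b'_{j,\sigma}|$. If $e$ leads from $\sigma$ to
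$\sigma'$, it follows that $K_e^+=y_\sigma+u_e^+$ and
$K_e^-=y_{\sigma'}+u_e^-$. The summand for $e$ in \eqref{eq:imbalance} is
therefore at least $|y_\sigma-y_{\sigma'}|$. Summing around each ring $O$
gives
\begin{equation}
 \lambda-2s\ge\sum_O\Bigl(\max_{\sigma\in O}y_\sigma
                         -\min_{\sigma\in O}y_\sigma\Bigr).
 \label{eq:oscillation}
\end{equation}

The distance of the code implies
\[
 \sum_O\max_{\sigma\in O}y_\sigma\ge\frac1\ell\sum_\sigma y_\sigma
 \ge(L+1)\frac k\ell\theta^{\ell-1}x.
\]
For the minima, note that $y_\sigma\le Lx_v$ when $v$ owns $\sigma$. Each
level set $U_t=\{v:x_v\ge t\}$, $t\ge1$, has at most $m\le(1-\gamma)n$
elements, and $\sum_t|U_t|=x$. Lemma~\ref{lem:code} gives
\[
 \sum_O\min_{\sigma\in O}y_\sigma
 \le L\sum_{t\ge1}\#\{\text{rings with all vertices in }U_t\}
 \le L\frac k\ell\theta^{\ell-1}x.
\]
Hence \eqref{eq:oscillation} yields
$\lambda-2s\ge(\kappa\theta)^{\ell-1}x\ge x$.

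An active use with $b_j=b'_j$ has a leg with $i=i'\ge1$. Thus $m'\le x+u$,
and \eqref{eq:exponent} follows.

\subsection{Step 3: sum the terms and normalize}

Since $\lambda\le2kLm'$, the bound \eqref{eq:exponent} gives
\[
 16^\lambda q^{-(\lambda-2s)/4}\le\bigl(16^{2kL}q^{-1/8}\bigr)^{m'}.
\]
For given $b_j,b'_j$, the use $j$ has at most $(L+1)^{2k}$ choices of
depths. Exactly one choice is inactive if $b_j=b'_j$, and none is inactive
otherwise. Sum \eqref{eq:term} over the depths, and then apply
Cauchy--Schwarz to the sum over codewords:
\begin{align*}
 \lVert\widehat X\rVert
 &\le(d|\B|)^{-m/2}\sum_{b,b'\in\B^m}\cnorm{A^{bb'}}
       \prod_{j=1}^m(\delta_{b_jb'_j}+\eta)\\
 &\le d^{-m/2}\bigl(1+2\eta+|\B|\eta^2\bigr)^{m/2}\cnorm A
 \le d^{-m/2}(1+3\eta)^{m/2}\cnorm A.
\end{align*}
Together with \eqref{eq:error}, this gives
\begin{equation}
 \norm X\le d^{-m/2}(1+3\eta)^m\cnorm A.
 \label{eq:X}
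\end{equation}

To control $Z_v$, take $m=1$ and the scalar coefficients
$A_{aa'}=\delta_{aa'}$, so that $X=Z_v$. The inactive terms sum to the
identity. Since $\cnorm{A^{bb}}=(d/|\B|)^{1/2}$, the active terms have total
norm at most $\eta$. The error \eqref{eq:error} is also at most $\eta$. Thus
$\norm{Z_v-I}\le2\eta$, and $Z_v$ is invertible. By \eqref{eq:adjoint}, the
left side of \eqref{eq:norm} is at most $(1-2\eta)^{-m}\norm X$. Now
\eqref{eq:X} and the choice of $q$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use Proposition~\ref{prop:norm} with $r=1$. Let
$\Phi=F_{v_1}\otimes\cdots\otimes F_{v_m}$ with $m\le(1-\gamma)n$, and let
$\rho$ be any input state. By \eqref{eq:norm},
\begin{equation}
 \norm{\Phi(\rho)}_2^2=\Tr\bigl(\rho\,\Phi^*(\Phi(\rho))\bigr)
 \le(2^\varepsilon/d)^{m/2}\norm{\Phi(\rho)}_2 .
 \label{eq:purity}
\end{equation}
Since $S(\Phi(\rho))\ge-\log\norm{\Phi(\rho)}_2^2$, we obtain
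$D(\Phi)\le\varepsilon m$. Let $T_n$ be the channel of
Lemma~\ref{lem:switch} for $F_1,\ldots,F_n$. This bound and
Lemma~\ref{lem:rank} prove \eqref{eq:main}. The input dimension is
$nd^2N^{2k}\le e^{cn}$ for a suitable $c$.
\end{proof}

\section{One channel with slowly converging rates}\label{sec:single}

We prove Theorem~\ref{thm:single}. Take $\gamma=1/2$, $\varepsilon=1$ and
$R=3$. Let $d$ be the resulting output dimension, and put
\[
 \Lambda=2\log d,\qquad \delta_i=\frac{4^{-i}}{2\Lambda},\qquad d_0=2d.
\]

\subsection{Step 1: choose compatible families}

For $n=2,3,\ldots$ in turn, apply Proposition~\ref{prop:norm} to obtain $n$
channels, which we say have \emph{level} $n$. At stage $n$, take $r$ at
least the $n$th power of every input dimension at a lower level. Let
$\mathcal I$ be the countable index set of all these channels.

If $\Phi$ is a tensor product of $m$ of them, all of level at least $2m$,
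then
\begin{equation}
 \norm{\Phi^*(A)}\le(2/d)^{m/2}\norm A_2\quad(A\in M_{d^m}),
 \qquad\text{and hence}\qquad D(\Phi)\le m.
 \label{eq:joint}
\end{equation}
To see this, write $\Phi=\Psi\otimes\Phi'$, where $\Phi'$ contains the
factors of the highest level, and $A=\sum A_{aa'}\otimes\ket a\bra{a'}$. The
matrices $\Psi^*(A_{aa'})$ have size at most the value of $r$ at that level.
Apply \eqref{eq:norm} to $\Phi'$ with these coefficients, and bound
$\norm{\Psi^*(A_{aa'})}$ by induction on the number of levels. The bound on
$D(\Phi)$ follows as in \eqref{eq:purity}.

\subsection{Step 2: select groups of components}

All vectors below are nonnegative, indexed by $\mathcal I$, and finitely
supported. For an integer vector $\mu$, let $D(\mu)$ be the deficit of the
tensor product with multiplicities $\mu$. By \eqref{eq:deficit}, $D$ is
superadditive and $\Lambda$-Lipschitz in the $\ell^1$ norm. Hence
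\[
 V(\mu)=\lim_{t\to\infty}D(t\mu)/t\ge D(\mu)
\]
exists. It extends to a homogeneous $\Lambda$-Lipschitz function of real
vectors, and $D(\mu_m)/m\to V(\mu)$ whenever $\mu_m/m\to\mu$ in $\ell^1$.

For a vector $\mu$ of total mass $|\mu|\le1$ and a nonempty set
$I\subset\mathcal I$, define
\[
 V_I(\mu)=\sup_\nu V\bigl(\mu+(1-|\mu|)\nu\bigr),
\]
where $\nu$ ranges over probability vectors supported in $I$. Each $V_I$ is
$2\Lambda$-Lipschitz. Write $V_{\ge t}$ for $V_I$ when $I$ consists of all
channels of level at least $t$. These functions decrease with $t$, and we
denote their limit by $V_\infty$. Lemma~\ref{lem:rank} gives
$V_\infty(0)\ge3$.

We choose integers $t_1<t_2<\cdots$ and disjoint finite sets
$I_1,I_2,\ldots\subset\mathcal I$. Suppose $I_1,\ldots,I_{i-1}$ are given.
Let $\mathcal P_i$ be the compact set of vectors of mass at most one
supported in their union. The Lipschitz bound makes the convergence of
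$V_{\ge t}$ uniform on $\mathcal P_i$. Choose $t_i$ above all levels used so
far, and so large that
\begin{equation}
 V_{\ge t_i}\le V_\infty+\delta_i\ \text{ on }\mathcal P_i,
 \qquad f(m)\le\delta_i\ \text{ whenever }2m>t_i.
 \label{eq:choose-t}
\end{equation}
Next take a sufficiently fine finite net of $\mathcal P_i$. For each net
point choose a nearly optimal $\nu$ in the definition of $V_{\ge t_i}$, and
let $I_i$ be the union of their supports. Then $I_i$ is finite, its members
have level at least $t_i$, and
\begin{equation}
 V_{I_i}\ge V_\infty-\delta_i\quad\text{on }\mathcal P_i.
 \label{eq:choose-I}
\end{equation}

\subsection{Step 3: add penalties and compare rates}

Let $\zeta_i$ be a qubit state of entropy $2^{-i}$. Replace each channel $F$
in $I_i$ by $\rho\mapsto F(\rho)\otimes\zeta_i$. Let $T$ be the channel of
Lemma~\ref{lem:switch} for the resulting family, indexed by $\bigcup_iI_i$.
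Its output dimension is $d_0$.

For a vector $\mu$ supported in $\bigcup_iI_i$, put
$P(\mu)=\sum_i2^{-i}\mu(I_i)$. By Lemma~\ref{lem:switch},
$\chi(T^{\otimes m})/m$ is the supremum of
\begin{equation}
 \varrho_m(\mu)=1+D(m\mu)/m-P(\mu)
 \label{eq:block-rate}
\end{equation}
over such probability vectors $\mu$ with $m\mu$ integral. Letting
$m\to\infty$ shows that $C(T)\ge1+V(\mu)-P(\mu)$ for every probability
vector on $\bigcup_iI_i$.

Now let $\mu\in\mathcal P_i$. Place its missing mass on $I_j$, $j\ge i$, as
in \eqref{eq:choose-I}. The extra penalty is at most $2^{-j}$. As
$j\to\infty$ we obtain
\begin{equation}
 C(T)\ge1+V_\infty(\mu)-P(\mu)\qquad(\mu\in\mathcal P_i,\ i\ge1).
 \label{eq:capacity-lower}
\end{equation}
In particular, $C(T)\ge4$.

Fix $m$ and a probability vector $\mu$ as in \eqref{eq:block-rate}. For any
$i$, let $\mu'$ be its restriction to $I_1\cup\cdots\cup I_{i-1}$. By
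\eqref{eq:choose-t},
\[
 D(m\mu)/m\le V(\mu)\le V_{\ge t_i}(\mu')\le V_\infty(\mu')+\delta_i.
\]
Also $P(\mu)\ge P(\mu')+2^{-i}\mu(I_i)$. Applying
\eqref{eq:capacity-lower} to $\mu'$ gives
\begin{equation}
 C(T)-\varrho_m(\mu)\ge2^{-i}\mu(I_i)-\delta_i\qquad\text{for every }i.
 \label{eq:improvement}
\end{equation}

Let $w$ be the total mass of $\mu$ on the sets $I_i$ with $t_i<2m$. All other
uses have level at least $2m$, so \eqref{eq:deficit} and \eqref{eq:joint}
give $D(m\mu)/m\le1+\Lambda w$. If $w\le1/\Lambda$, then
$\varrho_m(\mu)\le3$ and
\[
 C(T)-\varrho_m(\mu)\ge1\ge f(m).
\]
If $w>1/\Lambda$, then some $i$ with $t_i<2m$ has
$\mu(I_i)\ge2^{-i}/\Lambda$. In that case \eqref{eq:improvement} and
\eqref{eq:choose-t} give
\[
 C(T)-\varrho_m(\mu)\ge\delta_i\ge f(m).
\]
Taking the supremum over $\mu$ proves \eqref{eq:slow} and
Theorem~\ref{thm:single}.\qed

\appendix
\section{The random-matrix estimates}\label{app:gaussian}

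We prove Lemma~\ref{lem:gaussian}. Write $\tr$ for the normalized trace.

\subsection{Standard Gaussian facts}

\paragraph{Wick products.}
The Wick product of $j$ centered jointly Gaussian variables is the
orthogonal projection of their product onto the $j$th Wiener chaos. We use
two rules \cite[Chapter~3]{Janson}. First, an ordinary product is the sum,
over all partial pairings of its factors, of the product of the covariances
of the pairs times the Wick product of the unpaired factors. Second, the
expectation of a product of Wick products is the sum of the products of
covariances over all complete pairings with no pair inside one Wick
product.

\paragraph{Ribbon graphs.}
Consider a product of traces of words in independent Ginibre matrices and
their adjoints. A pairing of starred with unstarred letters defines an
orientable ribbon graph. It has one vertex for each trace, with half-edges
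in the cyclic order of the letters, and one edge for each pair. If the graph
has $E$ edges and $F$ faces, the pairing contributes $N^{F-E}$ to the
expectation when all paired letters belong to the same matrices, and zero
otherwise \cite[Chapter~1]{MS}. For one trace, $F-E=1$ if the pairing is
noncrossing, and $F-E\le-1$ otherwise. A word on a backward leg is covered
by transposing its trace, which reverses the cyclic order at its vertex.

\paragraph{Norms.}
A Ginibre matrix $G$ of size $N$ has $\E\norm G\le2\sqrt2$ and
$\Pr\{\norm G>2\sqrt2+t\}\le e^{-Nt^2}$. This follows from the bound for
real Gaussian matrices and Gaussian concentration \cite{DS}. In particular,
\begin{equation}
 \Pr\{\norm G>4\}\le e^{-N},\qquad
 \E\norm G^{2j}\le4^{2j}\quad(1\le j\le N).
 \label{eq:ginibre}
\end{equation}
Thus (a) fails with probability at most $nkqe^{-N}$.

\subsection{Expansion of one word}

Apply the first Wick rule to the entries of \eqref{eq:word}. Pairing the $t$
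innermost starred letters with the $t$ innermost unstarred letters, in
nested order, gives the $t$th term of \eqref{eq:expansion}.

Let $Y$ be the term of any other partial pairing $\pi_0$. By the second
rule, $\E\Tr YY^*$ is a sum over complete pairings whose pairs within the
first word are exactly those of $\pi_0$. No such pairing is noncrossing.
Indeed, every pair of $\pi_0$ straddles the middle of the word. In a
noncrossing pairing these pairs are nested, and the letters that they
enclose are paired with each other. This would make $\pi_0$ one of the
pairings already used.

Hence $\E\norm Y_2^2\le(4L)!/N$. The number of terms is bounded in terms of
$L$. By Markov's inequality and a union bound over links and words, (b)
fails with probability at most $c_2nN^{-1/2}$, where $c_2=c_2(k,L,q)$.

\subsection{Counting synchronous pairs}

Fix a pattern with $\nu\ge1$ legs and parameters $\lambda,s$. Let
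$X=\sum_\alpha A_\alpha\otimes Y_\alpha$, and expand $\E\tr(X^*X)^p$. The
$2p$ factors will be called \emph{times}. The letters on one leg at one time
form a \emph{block}. The adjoint of a word \eqref{eq:word} has the same form,
so in every block the starred letters precede the unstarred ones.

By the second Wick rule, only \emph{admissible} pairings contribute. In
these, each pair consists of a starred and an unstarred letter that belong
to the same link and to different blocks. The ribbon graph of such a
pairing $\pi$ has the $\nu$ legs as vertices. With normalized traces its
weight is
\[
 N^{-h(\pi)},\qquad h(\pi)=E-F+\nu.
\]
Call a pair \emph{synchronous} if its letters occur at the same time, and
let $E'(\pi)$ be the number of such pairs.

\begin{lemma}\label{lem:synchronous}
Every admissible pairing satisfies
$E'(\pi)\le2ps+4L\bigl(3h(\pi)+\nu\bigr)$.
\end{lemma}
\begin{proof}
Write $h=h(\pi)$ and $E'=E'(\pi)$.

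\emph{Faces.}
Delete all edges that are not synchronous. Let $F'$ be the number of faces
that remain, where an isolated vertex counts as a face of length zero.
Deleting one edge changes the number of faces by one, so
$E'-F'\le E-F=h-\nu$. The new graph has no loops, by admissibility, and
hence no face of length one. It has at most $\nu$ faces of length zero. From
$\sum_\phi(|\phi|-2)=2(E'-F')$, where $|\phi|$ is the length of a face, we
obtain
\begin{equation}
 \sum_{|\phi|\ge3}|\phi|\le3\sum_{|\phi|\ge3}(|\phi|-2)\le6h.
 \label{eq:long-faces}
\end{equation}

\emph{Bands.}
Join two edges when they share a face of length two, and call the resulting
classes \emph{bands}. Every edge has two sides, so a band is a path or a
cycle of parallel edges between two distinct legs. A path has two outer
sides, both in faces of length at least three. By \eqref{eq:long-faces} there
are at most $3h$ paths. A cycle is a whole connected component; here an
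isolated edge counts as a cycle. There are therefore at most $3h+\nu$ bands.

The edges of a band occur in opposite cyclic orders at its two vertices.
Define the \emph{reading order} of a leg to be the cyclic order of its
letters in the matrix product. It agrees with the ribbon order on forward
legs and reverses it on backward legs. Thus a band has opposite reading
orders at its two legs if they have the same direction, and equal reading
orders if they have different directions.

\emph{Exceptional edges.}
If a band involves at most two times, call all its edges exceptional. In any
other band that is a path, call an edge exceptional if it has the same time
as the first or last edge of the path. A block has at most $2L$ letters, so
each band has at most $4L$ exceptional edges. Their total number is at most
$4L(3h+\nu)$.

\emph{The remaining edges.}
Consider a band with at least three times. Three of its edges at distinct
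times have the same cyclic reading order at both legs, namely the order of
their times. So the band joins a forward leg to a backward leg, and its
reading orders at the two legs are equal.

Suppose that two of its edges $e_1,e_2$ have the same time, and that $e_1$ is
starred and $e_2$ unstarred at the first leg. Then $e_1$ precedes $e_2$ in
their block at the first leg. At the second leg the stars are exchanged, so
$e_2$ precedes $e_1$. Together with an edge of the band at another time, this
contradicts the equality of the reading orders. Within any block, the band
therefore uses only starred letters or only unstarred letters.

Finally, suppose that a block meets this band and also another band. Then
the block contains two consecutive synchronous half-edges, exactly one of
which is in the band. The corner between them does not lie in a face of
length two. Hence the block contains the first or last edge of the band, and
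all edges of the band in that block are exceptional.

It follows that a block on a leg with lengths $(i,i')$ meets at most
$\max(i,i')$ nonexceptional edges. Each such edge has one forward and one
backward end. A link $e$ thus carries at most $2p\min(K_e^+,K_e^-)$ of them.
Summing over links proves the lemma.
\end{proof}

\subsection{The moment bound and the union bound}

Let $\cnorm A\le1$. The coefficient of an admissible pairing $\pi$ in
$\E\tr(X^*X)^p$ has absolute value at most
\begin{equation}
 \sum_{\substack{\alpha^1,\ldots,\alpha^{2p}\\
 \text{paired labels equal}}}\ \prod_{t=1}^{2p}\norm{A_{\alpha^t}}
 \le q^{E'(\pi)/2}.
 \label{eq:coefficient}
\end{equation}
To prove this, first sum the $t$th factor over the labels of its $E'_t$
synchronous pairs. By Cauchy--Schwarz, the resulting function of the other
labels has $\ell^2$ norm at most $q^{E'_t/2}$. Each remaining label occurs in
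exactly two of these $2p$ functions. Applying Cauchy--Schwarz to one label
at a time bounds the sum by the product of their $\ell^2$ norms.

Write $N=q^{6L}N_0$, and suppose $p\lambda\le N_0$.
Lemma~\ref{lem:synchronous} and \eqref{eq:coefficient} give
\[
 \E\tr(X^*X)^p\le q^{ps+2L\nu}\sum_{\pi\text{ admissible}}N_0^{-h(\pi)}.
\]
Enlarge the last sum to all pairings of starred with unstarred letters. It
then equals the expected product of the $\nu$ normalized traces obtained by
dropping the Wick ordering and replacing every $G^e_\alpha$ by one Ginibre
matrix $G$ of size $N_0$. By \eqref{eq:ginibre}, it is at most
$\E\norm G^{2p\lambda}\le4^{2p\lambda}$. Since $X$ has size $rN^\nu$, Markov's
inequality yields
\begin{equation}
 \Pr\bigl\{\norm X>2\cdot4^\lambda q^{s/2}\bigr\}
 \le r\,(q^{2L}N)^\nu4^{-p}.
 \label{eq:tail}
\end{equation}

The unit ball of $\cnorm{\cdot}$ has a $1/2$-net with at most
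$5^{2r^2q^\lambda}$ points. If the event in \eqref{eq:tail} occurs at no net
point, then $\norm X\le4\cdot4^\lambda q^{s/2}\cnorm A$ for every $A$. This
implies \eqref{eq:haagerup}.

Put $\lambda_0=2kLn$ and $p=\lfloor N_0/\lambda_0\rfloor$. There are at most
$(2nk(L+1)^2)^{\lambda_0}$ patterns with at most $\lambda_0$ letters. Hence
(c) fails with probability at most
\[
 r\,5^{2r^2q^{\lambda_0}}\bigl(2nk(L+1)^2q^{2L}N\bigr)^{\lambda_0}4^{-p}.
\]
If $c_1$ is large enough, this probability and the failure probabilities for
(a) and (b) are each below $1/4$ for all $N\ge r^2e^{c_1n}$. This proves
Lemma~\ref{lem:gaussian}.\qed

\begin{thebibliography}{99}\small
\bibitem{AKS} M.~Ajtai, J.~Koml\'os and E.~Szemer\'edi, Deterministic
simulation in LOGSPACE, \emph{Proc.\ 19th ACM STOC} (1987), 132--140.
\bibitem{Buchholz} A.~Buchholz, Operator Khintchine inequality in
non-commutative probability, \emph{Math.\ Ann.} 319 (2001), 1--16.
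\bibitem{Collins} B.~Collins, Haagerup's inequality and additivity violation
of the minimum output entropy, \emph{Houston J.\ Math.} 44 (2018), 253--261.
\bibitem{CY} B.~Collins and S.-G.~Youn, Additivity violation of the
regularized minimum output entropy, \emph{Doc.\ Math.} 27 (2022).
\bibitem{CEMOPS} T.~Cubitt, D.~Elkouss, W.~Matthews, M.~Ozols,
D.~P\'erez-Garc\'ia and S.~Strelchuk, Unbounded number of channel uses may
be required to detect quantum capacity, \emph{Nat.\ Commun.} 6 (2015), 6739.
\bibitem{CHLMW} T.~Cubitt, A.~W.~Harrow, D.~Leung, A.~Montanaro and
A.~Winter, Counterexamples to additivity of minimum output $p$-R\'enyi
entropy for $p$ close to $0$, \emph{Comm.\ Math.\ Phys.} 284 (2008),
281--290.
\bibitem{DS} K.~R.~Davidson and S.~J.~Szarek, Local operator theory, random
matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach
Spaces}, Vol.~I, North-Holland, 2001, 317--366.
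\bibitem{Dinur} I.~Dinur, The PCP theorem by gap amplification,
\emph{J.\ ACM} 54 (2007), Article~12.
\bibitem{ES} D.~Elkouss and S.~Strelchuk, Superadditivity of private
information for any number of uses of the channel, \emph{Phys.\ Rev.\ Lett.}
115 (2015), 040501.
\bibitem{FW} M.~Fukuda and M.~M.~Wolf, Simplifying additivity problems using
direct sum constructions, \emph{J.\ Math.\ Phys.} 48 (2007), 072101.
\bibitem{HT} U.~Haagerup and S.~Thorbj\o rnsen, Random matrices and
$K$-theory for exact $C^*$-algebras, \emph{Doc.\ Math.} 4 (1999), 341--450.
\bibitem{Hastings} M.~B.~Hastings, Superadditivity of communication capacity
using entangled inputs, \emph{Nat.\ Phys.} 5 (2009), 255--257.
\bibitem{Holevo} A.~S.~Holevo, The capacity of the quantum channel with
general signal states, \emph{IEEE Trans.\ Inform.\ Theory} 44 (1998),
269--273.
\bibitem{Janson} S.~Janson, \emph{Gaussian Hilbert Spaces}, Cambridge
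University Press, 1997.
\bibitem{JP} M.~Junge and G.~Pisier, Bilinear forms on exact operator spaces
and $B(H)\otimes B(H)$, \emph{Geom.\ Funct.\ Anal.} 5 (1995), 329--363.
\bibitem{LS} D.~Leung and G.~Smith, Continuity of quantum channel
capacities, \emph{Comm.\ Math.\ Phys.} 292 (2009), 201--215.
\bibitem{MS} J.~A.~Mingo and R.~Speicher, \emph{Free Probability and Random
Matrices}, Springer, 2017.
\bibitem{Pisier} G.~Pisier, Random matrices and subexponential operator
spaces, \emph{Israel J.\ Math.} 203 (2014), 223--273.
\bibitem{SW} B.~Schumacher and M.~D.~Westmoreland, Sending classical
information via noisy quantum channels, \emph{Phys.\ Rev.\ A} 56 (1997),
131--138.
\bibitem{Shor} P.~W.~Shor, Equivalence of additivity questions in quantum
information theory, \emph{Comm.\ Math.\ Phys.} 246 (2004), 453--472.
\bibitem{SG} L.~Shou and A.~V.~Gorshkov, A constructive violation of
additivity of minimum output von Neumann entropy, arXiv:2609.23946 (2026).
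\bibitem{SS} M.~Sipser and D.~A.~Spielman, Expander codes, \emph{IEEE
Trans.\ Inform.\ Theory} 42 (1996), 1710--1722.
\bibitem{Tanner} R.~M.~Tanner, A recursive approach to low complexity codes,
\emph{IEEE Trans.\ Inform.\ Theory} 27 (1981), 533--547.
\bibitem{Wang} J.~Wang, Unbounded Holevo additivity gaps in finite
dimensions, arXiv:2609.18222 (2026).
\bibitem{ZCW} G.~Zhen, R.~Chen and X.~Wang, Closed-form arbitrary-gap
R\'enyi nonadditivity above any positive order via direct products of free
groups and high-girth graphs, arXiv:2610.06533 (2026).
\bibitem{ZZCW} G.~Zhen, C.~Zhu, R.~Chen and X.~Wang, Almost one bit
violation of minimum-output R\'enyi entropy additivity simultaneously at all
orders, arXiv:2609.18747 (2026).
\bibitem{Needle} \emph{Holevo nonadditivity: a five-qubit needle in a
haystack}, arXiv:2612.21033 (2026).
\bibitem{Uncomputable} \emph{The uncomputability of quantum capacity},
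arXiv:2612.19998 (2026).
\end{thebibliography}

\end{document}
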